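# The critical parameter of the Fermat distance: a sharp threshold in the ratio of diameter to reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fermat distance separates high-density clusters of positive reach once its parameter exceeds a critical value $\alpha_0$. Chazal, Ferraris, Groisman, Jonckheere, Pascal and Sapienza gave a bound on $\alpha_0$ that is quadratic in the dimension, and linear if geodesics are assumed to be short. We determine the worst case for clusters whose diameter is at most $\Delta$ times the reach. In intrinsic dimension $d$ and ambient dimension $D$, it is $O(d)$ if $\Delta<\Delta_c$, of order $d\log D$ if $\Delta=\Delta_c$, and of order $dD$ if $\Delta>\Delta_c$. The threshold $\Delta_c\approx2.1331$ is the root of an explicit equation. It is also the exact ratio below which geodesics in sets of positive reach admit a dimension-free length bound.

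**Keywords:** Fermat distance, clustering, reach, thick curves, Chebyshev polynomials.

## 1. Introduction

Let $f$ be a positive probability density on a connected smooth $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, where $1\le d\le D$. We allow boundary and corners, so that cubes are included.

**Definition 1.1** (Macroscopic Fermat distance). Given $\alpha\ge1$, put
$$D_\alpha(x,y)=\inf_\gamma\int_\gamma f^{-(\alpha-1)/d},$$
where $\gamma$ runs over the rectifiable paths in $\mathcal M$ from $x$ to $y$.

Under regularity assumptions, a multiple of $D_\alpha$ is the scaling limit of shortest paths through a sample from $f$, when a step of length $r$ costs $r^\alpha$ [13, 14].

Chazal et al. [7] ask how large $\alpha$ must be for $D_\alpha$ to separate clusters. If $f\ge a_1$ on the clusters, $f\le a_0<a_1$ elsewhere, and the union of the clusters has reach $\tau>0$, their Proposition 2.2 gives
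$$\alpha_0\le1+d\,\frac{\beta_0}{\log(a_1/a_0)}.\tag{1.1}$$
Their $\beta_0$ comes from a covering number and has order $d\log(1/\tau)$. It becomes independent of $d$ under the additional hypothesis that geodesics in the clusters have uniformly bounded length. They give no matching example.

Improving (1.1) amounts to asking how long a curve of given reach and diameter can be. The closest result we know is that of Boissonnat, Lieutier and Wintraecken [4], which gives the dimension-free bound $\pi\tau$ when the diameter is less than $2\tau$. Mendes [15] classifies the closed submanifolds whose diameter is exactly twice their focal radius. Other comparisons of intrinsic and extrinsic distances through the reach appear in [16]. Long thick curves have been studied on the two-dimensional sphere [12] and, as analog codes, on flat tori [5, 6]. To our knowledge, the diameter at which dimension-free bounds cease to hold has not been determined before.

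**Contributions.** We find the order of the best constant $\beta_0$ for every value of the ratio $\Delta$ of diameter to reach. Let $\Delta_c$ be the solution in $(2,\sqrt{12})$ of
$$\log\frac{\Delta+2}{\Delta-2}=\frac{12\Delta}{12-\Delta^2}.\tag{1.2}$$
The left side decreases and the right side increases, and evaluating both gives $2.133<\Delta_c<2.134$.

Below $\Delta_c$, the hypothesis on geodesics holds automatically. At $\Delta_c$, the best constant has order $\log D$. Above $\Delta_c$, it has order $D\log\Delta$. Thus the quadratic bound of [7] is attained, even in their clutter model, and in general one of its two factors $d$ must be replaced by the ambient dimension. All our results concern the macroscopic distance.

## 2. Population clusters and the best bound on $\alpha$

We use the notion of cluster from [7].

**Definition 2.1** (Clusters). Sets $C_1,\dots,C_m\subset\mathcal M$ are *$\alpha$-feasible* if, for some $\epsilon>0$,
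$$D_\alpha(x,y)\le D_\alpha(x,y')-\epsilon\qquad\text{whenever }x,y\in C_i,\ y'\in C_j,\ i\ne j.$$
The *critical parameter* $\alpha_0$ is the infimum of the $\alpha'\ge1$ such that they are $\alpha$-feasible for all $\alpha>\alpha'$.

### 2.1. Preliminaries

The letters $K$ and $c$ denote positive absolute constants, which may change from line to line. Diameters are Euclidean.

For a closed set $S$, the reach $\operatorname{rch}(S)$ is the supremum of the $r$ such that every point within distance $r$ of $S$ has a unique nearest point in $S$. Write $d_S(a,b)$ for the infimum of the lengths of paths in $S$ from $a$ to $b$, and $\operatorname{Tan}(S,a)$ for the tangent cone. By [4, Theorem 1] and [11, Theorem 4.18] respectively, $\operatorname{rch}(S)\ge r$ is equivalent to each of
$$d_S(a,b)\le2r\arcsin\frac{|a-b|}{2r}\quad\text{for all }a,b\in S\text{ with }|a-b|<2r,\tag{2.1}$$
$$\operatorname{dist}\big(b-a,\operatorname{Tan}(S,a)\big)\le\frac{|b-a|^2}{2r}\quad\text{for all }a,b\in S.\tag{2.2}$$

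We also use Schwarz's chord inequality. If an arc from $a$ to $b$ has curvature at most $1/r$ and length $\ell\le\pi r$, then
$$|b-a|\ge2r\sin\frac{\ell}{2r}\ge\frac{2\ell}{\pi}.\tag{2.3}$$
This follows by projecting onto the tangent at the midpoint of the arc.

### 2.2. Existence of a critical ratio

**Definition 2.2** (Best constant). Consider all $\mathcal M$ and $f$ as above, all $a_1>a_0>0$, and all families of $m\ge2$ disjoint compact connected sets $C_i\subset\mathcal M$ whose union $C$ satisfies
$$\tau:=\operatorname{rch}(C)>0,\qquad\operatorname{diam}C_i\le\Delta\tau,\qquad f\ge a_1\text{ on }C,\qquad f\le a_0\text{ off }C.$$
Let $\beta(d,D,\Delta)$ be the least $\beta_0$ for which (1.1) holds in all these problems.

**Theorem 2.3.** *Let $1\le d\le D$.*

*(i) If $2\le\Delta\le\Delta_c$ and $\delta=\Delta_c-\Delta$, then, with the convention $1/0=\infty$,*
$$\log\min\{D,\delta^{-1/4}\}-K\ \le\ \beta(d,D,\Delta)\ \le\ \log\min\{D^6,\delta^{-1}\}+K.$$

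*(ii) If $\Delta>\Delta_c$ is fixed and $D\to\infty$, then, uniformly in $d$,*
$$D\log\Big(\frac\Delta4+\frac1\Delta\Big)-o(D)\ \le\ \beta(d,D,\Delta)\ \le\ D\log\Big(\frac\Delta2+1\Big)+1.$$

*The lower bounds hold with two clusters and any prescribed ratio $a_1/a_0>1$. When $d=D$, they hold in the clutter model, where $\mathcal M$ is a cube, $f=a_1$ on $C$ and $f=a_0$ elsewhere.*

The theorem follows from the propositions of Section 3. All proofs are in Appendix A.

**Remark 2.4.** The transition is discontinuous. The ratio $\beta/D$ tends to $0$ for $\Delta\le\Delta_c$, while its lower limit exceeds $0.002$ for every $\Delta>\Delta_c$. The two rates in (ii) differ by at most $\log(1+\sqrt2)$, so the logarithmic dependence on the reach in [7] is also optimal.

**Remark 2.5.** In [7, Proposition 2.2], $\beta_0$ is said to depend on the diameters, the reach and the intrinsic dimension. By (ii), knowing $d$, $\tau$ and that the diameters are at most $2.14\,\tau$ does not bound $\beta_0$, even for $d=1$. The covering constant in that proof needs further information, such as the ambient dimension.

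**Remark 2.6.** We do not determine the optimal exponents in (i) or the exact rate in (ii).

## 3. Length of geodesics as a function of $\Delta$

**Definition 3.1** (Ropes). A *rope* is a unit-speed curve $\gamma:[0,L]\to\mathbb R^D$ with Lipschitz derivative such that
$$|\gamma''|\le1\ \text{ a.e.},\qquad|\gamma(s)-\gamma(t)|\ge2\ \text{ whenever }|s-t|\ge\pi.$$
Let $L(D,\Delta)$ be the supremum of the lengths of ropes of diameter at most $\Delta$. Let $L^\circ(D,\Delta)$ be the supremum over smooth ropes of diameter less than $\Delta$.

By (2.1) and (2.3), a rope has reach at least $1$. Conversely, shortest paths in a set of reach at least $1$ are ropes. This is known (see [4] and [18, Section 2]), and we recall the argument in the appendix. So $L(D,\Delta)$ is also the supremum of the geodesic diameters of compact connected subsets of $\mathbb R^D$ with reach at least $1$ and diameter at most $\Delta$.

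**Proposition 3.2.** *For $\Delta\ge2$ and $1\le d\le D$,*
$$\log\frac{L^\circ(D,\Delta)}8\le\beta(d,D,\Delta)\le\log\frac{L(D,\Delta)}2.$$
*The lower bound holds within the restricted classes described in Theorem 2.3.*

From now on, put
$$B=\log\frac{\Delta_c+2}{\Delta_c-2},\qquad\omega_0=\sqrt{B/\Delta_c},\qquad\sigma_j=\sqrt{B^2+j^2\pi^2},\qquad s_j=\sigma_j/\omega_0\quad(j\ge1).$$
Equation (1.2) gives $3.43<B<3.44$, $\omega_0<1.3$, and
$$\Delta_c=2\coth(B/2)=3\coth B-3/B.\tag{3.1}$$

### 3.1. Example with Chebyshev polynomials

In a long rope of small diameter, the distance from a given point must rise to $2$ and then stay in a narrow range. The Dolph–Chebyshev pattern of antenna design [9] has this behaviour, and we realize it as the squared chord length of a curve.

**Proposition 3.3.** *For all large $n$ there is a unit-speed curve*
$$\gamma_n(s)=\big(r_ke^{iks/v_n}\big)_{k=1}^n\in\mathbb C^n=\mathbb R^{2n}$$
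*with the following properties. Write $\psi_n(s)=|\gamma_n(t+s)-\gamma_n(t)|^2$, $\kappa_n=|\gamma_n''(t)|$ and $R_n=|\gamma_n(t)|$, none of which depends on $t$.*

*(a) We have $\kappa_n\le1$, $\psi_n\ge4$ on $[3,2n]$, and $\operatorname{diam}\gamma_n\le\Delta_c-cn^{-4}$.*

*(b) As $n\to\infty$, $\kappa_n\to1$, $n/v_n\to\omega_0$ and $R_n^2\to1+\Delta_c^2/4$.*

*(c) For fixed $j$, $\psi_n(s_j)$ tends to $\Delta_c^2$ if $j$ is odd and to $4$ if $j$ is even.*

In particular, $\gamma_n|_{[0,2n]}$ is a rope of length $2n$ and diameter less than $\Delta_c$.

### 3.2. Diameters up to the threshold

To show that these curves are asymptotically optimal, we use a linear programming bound in the spirit of [8], with the $s_j$ as nodes. Set
$$w_j=\frac{2j^2\pi^2}{\sigma_j^6},\qquad W_1=\sum_{j\text{ odd}}w_j,\qquad W_2=\sum_{j\text{ even}}w_j,\qquad\mu=\frac{B}{12\,\omega_0^4\sinh B}.$$

**Lemma 3.4.** *The function*
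$$G(\omega)=\mu(\omega^4-2\omega^2)+2\sum_{j\ge1}(-1)^{j+1}w_j(1-\cos\omega s_j)$$
*is nonnegative on $\mathbb R$ and vanishes on $[-\omega_0,\omega_0]$. Moreover, $\mu=\Delta_c^2W_1-4W_2$.*

Integrating $G$ against the power spectrum of a rope bounds its length when $\Delta<\Delta_c$. At $\Delta_c$, the same inequality forces a long rope to contain a large, almost regular simplex, which requires many dimensions.

**Proposition 3.5.** *For $2\le\Delta\le\Delta_c$,*
$$L(D,\Delta)\le K\min\{D^6,(\Delta_c-\Delta)^{-1}\}.$$

### 3.3. Larger diameters

Above $\Delta_c$ we can dilate $\gamma_n$, which lowers its curvature. This leaves room to move the curve slowly through an exponentially long chain of subspaces.

**Proposition 3.6.** *For every $\Delta\ge2$ we have $L(D,\Delta)\le\pi(1+\Delta/2)^D$. For $\Delta>\Delta_c$,*
$$\liminf_{D\to\infty}\frac1D\log L^\circ(D,\Delta)\ge\log\Big(\frac\Delta4+\frac1\Delta\Big).$$

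The last rate is the one that random coding [17] gives for points on a sphere with mutual distances in $[2,\Delta]$. Above the threshold it is therefore achieved by a single curve of bounded curvature.

## Appendix A. Proofs

### Proof of Proposition 3.2

Feasibility is unchanged by dilating $\mathcal M$ or multiplying $f$ by a constant. We therefore normalize $a_1=1$ and put $\Lambda=(a_1/a_0)^{(\alpha-1)/d}$. A unit of length costs at most $1$ in $C$ and at least $\Lambda$ outside $C$. The constant $\beta$ is the supremum, over all problems, of the value of $\log\Lambda$ at $\alpha=\alpha_0$.

*Upper bound.* Scale so that $\tau=1$. By (2.1), distinct clusters are at distance at least $2$, so any path between them costs at least $2\Lambda$. By (2.1), connectedness and compactness, two points of the same cluster are joined by a unit-speed shortest path $\gamma$ in $C$. Applying (2.1) along this path gives
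$$|\gamma(s)-\gamma(t)|\ge2\sin\big(\min\{|s-t|,\pi\}/2\big).$$
For small $h$, the parallelogram law then gives
$$|\gamma(t+h)-2\gamma(t)+\gamma(t-h)|^2\le4h^2-4\sin^2h\le\tfrac43h^4,$$
so $\gamma'$ is Lipschitz. Wherever $\gamma''(t)$ exists,
$$\frac{h^4}{12}\ge h^2-|\gamma(t+h)-\gamma(t)|^2=\frac12\iint_{[t,t+h]^2}|\gamma'(u)-\gamma'(v)|^2\,du\,dv=\frac{|\gamma''(t)|^2h^4}{12}+o(h^4).$$
Thus $\gamma$ is a rope, and it costs at most $L(D,\Delta)$. The problem is feasible whenever $2\Lambda>L(D,\Delta)$. Since $L(D,\Delta)\ge2$, the upper bound follows.

*Thickening a rope.* Let $\gamma$ be a smooth rope of length $L$ and diameter less than $\Delta$. As $\beta\ge0$, we may assume $L>8$. Take a parallel normal frame [3], that is, linear isometric embeddings $U_s:\mathbb R^{d-1}\to\gamma'(s)^\perp$ solving $\partial_sU_su=-\langle\gamma''(s),U_su\rangle\gamma'(s)$. Let $\mathbb B_\epsilon$ be the closed $\epsilon$-ball of $\mathbb R^{d-1}$, and define $\Phi(s,u)=\gamma(s)+U_su$ on $[0,L]\times\mathbb B_\epsilon$. Then
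$$\partial_s\Phi=\big(1-\langle\gamma''(s),U_su\rangle\big)\gamma'(s),\tag{A.1}$$
and the scalar factor lies in $[1-\epsilon,1+\epsilon]$. In particular, $\Phi$ is an immersion.

Let $I\subset[0,L]$ be a closed interval, or the union of two closed intervals at distance $\pi$. We claim that $S=\Phi(I\times\mathbb B_\epsilon)$ has reach at least $1-o(1)$ as $\epsilon\to0$.

Take $a=\Phi(s,u)$ and $b=\Phi(t,v)$ with $s,t\in I$, and let $\rho=\operatorname{dist}(b-a,\operatorname{Tan}(S,a))$. Reversing $\gamma$ if necessary, assume $\ell=t-s\ge0$. If $\ell=0$, then $\rho=0$. If $\ell\ge\pi$, then $|b-a|\ge2-2\epsilon$ and $\rho\le|b-a|$.

Otherwise $[s,t]\subset I$, and the tangent cone contains $U_s(v-u)+\mathbb R_+\gamma'(s)$. Since $b-a=U_s(v-u)+z$ with $z=\Phi(t,v)-\Phi(s,v)$, we get $\rho\le\operatorname{dist}(z,\mathbb R_+\gamma'(s))$. There are two cases.

- If $\ell\le\epsilon^{1/3}$, then (A.1) gives $\rho\le(1+\epsilon)\ell^2/2$ and $|b-a|\ge\langle z,\gamma'(s)\rangle\ge(1-\epsilon)\sin\ell$.
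- If $\ell>\epsilon^{1/3}$, put $z_0=\gamma(t)-\gamma(s)$, so that $|z_0|\ge2\epsilon^{1/3}/\pi$. Both $z$ and $b-a$ are within $2\epsilon$ of $z_0$. Applying (2.2) to the rope $\gamma([s,t])$ gives $\rho\le|z_0|^2/2+2\epsilon$.

In every case $\rho\le(1+o(1))|b-a|^2/2$, uniformly in $a$ and $b$, and the claim follows from (2.2). The lower bounds on $|b-a|$ also show that $\Phi$ is injective. Fix $r<1$ with $\operatorname{diam}\gamma<\Delta r$. For small $\epsilon$, the sets $S$ have reach at least $r$ and diameter at most $\Delta r$.

*Lower bound for general $d$.* Let $\mathcal M$ be the image of $\Phi$. Let $C_1$ and $C_2$ be its parts over $[0,L-\pi-1]$ and $[L-1,L]$, with $f=a_1$ on $C$ and $f=a_0$ elsewhere. For $x=\gamma(L-\pi-1)$, $y=\gamma(0)$ and $y'=\gamma(L-1)$, formula (A.1) gives
$$D_\alpha(x,y)\ge(1-\epsilon)(L-\pi-1),\qquad D_\alpha(x,y')\le\pi\Lambda.$$
As $L>8$, the problem is not feasible at $\Lambda=L/8$ when $\epsilon$ is small.

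*Lower bound in the clutter model.* Let $d=D$. Take for $C_1$ the whole image of $\Phi$, for $C_2$ a ball of radius $\epsilon$ at distance exactly $2r$ from $C_1$, and for $\mathcal M$ a cube containing both. By (2.1), $\operatorname{rch}(C)\ge r$. Choose $\Lambda=(1-\epsilon)L/4$, which exceeds both $\pi/2$ and $L/8$.

Let $x\in C_1$ and $y'\in C_2$ be at distance $2r$, so that $D_\alpha(x,y')\le2r\Lambda$. One endpoint $y$ of $\gamma$ satisfies $d_C(x,y)\ge(1-\epsilon)L/2=2\Lambda$. Consider any path from $x$ to $y$. If one of its excursions outside $C$ has endpoints at least $2r$ apart, the path costs at least $2r\Lambda$. Otherwise, by (2.1), each excursion can be replaced by a path in $C$ at most $\pi/2$ times as long. This does not increase the cost, which is therefore at least $2\Lambda$. Hence $D_\alpha(x,y)\ge D_\alpha(x,y')$, and the problem is not feasible at this $\Lambda$. ∎

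### Proof of Proposition 3.3

Let $T_k$ denote the Chebyshev polynomials of the first kind. For $b$ near $B$, set
$$x=\cosh\frac b{2n},\qquad A=\frac4{\cosh b-1},\qquad P(t)=T_{2n}\Big(x\cos\frac t2\Big)=\sum_{k=0}^np_k\cos kt.$$
The $p_k$ are nonnegative. Indeed,
$$T_{2n}(xy)=\sum_{l\ge0}\frac{(x-1)^l}{l!}\,y^l\,T_{2n}^{(l)}(y),$$
and both differentiation and multiplication by $y$ preserve the nonnegative combinations of the $T_k$. By parity only the $T_{2k}$ occur, and $T_{2k}(\cos(t/2))=\cos kt$.

Put $r_k^2=Ap_k/2$ and $v_n^2=\sum k^2r_k^2$. Then $\gamma_n$ has unit speed and
$$\psi_n(v_nt)=A\big(\cosh b-P(t)\big).\tag{A.2}$$
Since $P\ge-1$, the diameter is at most $\sqrt{A(\cosh b+1)}=2\coth(b/2)$. Also, $\psi_n(v_nt)\ge4$ for $t\in[t_0,\pi]$, where $t_0\in(0,\pi)$ is defined by $x\cos(t_0/2)=1$.

To compute $v_n$ and $\kappa_n$, write $P(t)=T_n\big(\cosh(b/n)-x^2(1-\cos t)\big)$. At $\cosh(b/n)$, the first two derivatives of $T_n$ are
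$$T'=\frac{n\sinh b}{\sinh(b/n)},\qquad T''=\frac{n^2\cosh b-T'\cosh(b/n)}{\sinh^2(b/n)}.$$
Comparing (A.2) with $\psi_n(s)=s^2-\kappa_n^2s^4/12+O(s^6)$ gives $v_n^2=Ax^2T'/2$ and $\kappa_n^2v_n^4=A(x^2T'+3x^4T'')/2$. That is,
$$v_n^2=n\coth\frac b2\coth\frac b{2n},\qquad\kappa_n^2=\frac{\tanh(b/2)}2\left[3\coth b-\frac{3\coth(b/n)-2\tanh(b/2n)}n\right].$$
Since $3\coth u-2\tanh(u/2)=3/u+u^3/60+O(u^5)$, we obtain, uniformly for $b$ near $B$,
$$\kappa_n^2=\frac{3\coth b-3/b}{2\coth(b/2)}-\frac{b^3\tanh(b/2)}{120\,n^4}+O(n^{-6}).$$
The first term is smooth in $b$ and equals $1$ at $b=B$, by (3.1).

Choose $b=B+c_0n^{-4}$ with $c_0>0$ small. For large $n$ we then have $\kappa_n\le1$ and $2\coth(b/2)\le\Delta_c-cn^{-4}$. Moreover $\kappa_n\to1$ and $n/v_n\to\omega_0$. As $t_0\sim B/n$, we have $v_nt_0\to\sqrt{B\Delta_c}<3$, while $\pi v_n>2n$ for large $n$. This proves (a).

For fixed $t\in(0,\pi)$ we have $\arccos(x\cos(t/2))=t/2+O(n^{-2})$, so $P(t)-\cos nt\to0$. Since $|P|\le\cosh b$, the mean $p_0$ tends to $0$. Therefore
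$$R_n^2=\frac A2(\cosh b-p_0)\longrightarrow\frac{2\cosh B}{\cosh B-1}=1+\frac{\Delta_c^2}4,$$
which completes (b). Finally,
$$x\cos\frac{s_j}{2v_n}=1-\frac{\sigma_j^2-B^2+o(1)}{8n^2}=\cos\frac{j\pi+o(1)}{2n}.$$
So $P(s_j/v_n)\to(-1)^j$, and (c) follows from (A.2). ∎

### Proof of Lemma 3.4

Put $h=B/\sinh B$ and
$$F(\xi)=\tfrac12G(\omega_0\xi)=\frac h{24}\Big(\xi^4-\frac{2\xi^2}{\omega_0^2}\Big)+\sum_{j\ge1}(-1)^{j+1}w_j(1-\cos\sigma_j\xi).\tag{A.3}$$
This function is even, so we take $\xi\ge0$.

*The Laplace transform of $F$.* Let $H(y)=q/\sinh q$, where $q^2=B^2+y$. Then $H(0)=h$, and (3.1) gives $H'(0)=-h/(6\omega_0^2)$. The partial fraction expansion of $1/\sinh$ reads
$$H(y)=1+2\sum_{j\ge1}(-1)^j\Big(1-\frac{j^2\pi^2}{y+\sigma_j^2}\Big),$$
and converges locally uniformly away from the poles. Subtracting from each term its first-order Taylor polynomial at $0$ gives
$$H(y)=h-\frac{hy}{6\omega_0^2}+y^2\sum_{j\ge1}(-1)^{j+1}\frac{w_j\sigma_j^2}{y+\sigma_j^2}.$$
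Set $y=p^2$ with $p>0$, and divide by $p^5$. The right side becomes the termwise Laplace transform of (A.3). Hence, with $q=\sqrt{p^2+B^2}$,
$$\int_0^\infty e^{-p\xi}F(\xi)\,d\xi=\frac q{p^5\sinh q}=\Big(\frac2{p^3}+\frac{2B^2}{p^5}\Big)\sum_{k=1,3,5,\dots}\frac{e^{-kq}}q.$$

The function $e^{-kq}/q$ is the Laplace transform of $J_0\big(B\sqrt{\xi^2-k^2}\big)\mathbf 1_{\xi>k}$, where $J_0$ is the Bessel function [1, 29.3.92]. Continuous functions of polynomial growth are determined by their Laplace transforms, so
$$F(\xi)=\sum_{\substack{k\text{ odd}\\1\le k<\xi}}\int_k^\xi\Big((\xi-\eta)^2+\frac{B^2}{12}(\xi-\eta)^4\Big)J_0\big(B\sqrt{\eta^2-k^2}\big)\,d\eta.\tag{A.4}$$

*The sign of $F$.* By (A.4), $F=0$ on $[0,1]$.

If $1\le\xi^2\le1.48$, only $k=1$ contributes, and the argument of $J_0$ is at most $3.44\sqrt{0.48}<2.4$. The first positive zero of $J_0$ is $2.4048\ldots$, so $F(\xi)\ge0$.

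If $\xi^2\ge1.48$, we use (A.3). We have $h>3.44/\sinh3.44>0.22$ and $2/\omega_0^2=2\Delta_c/B<1.25$. Also $W_2\le\sum_{i\ge1}2(2\pi i)^{-4}=1/720$. Dropping the terms with $j$ odd,
$$F(\xi)\ge\frac{0.22\cdot1.48\cdot0.23}{24}-\frac1{360}>0.0031-0.0028>0.$$

*The identity for $\mu$.* For the curves of Proposition 3.3,
$$\sum_{k=1}^nr_k^2\,G(k/v_n)=\mu(\kappa_n^2-2)+\sum_{j\ge1}(-1)^{j+1}w_j\psi_n(s_j).$$
The left side tends to $0$, because $\sum r_k^2$ is bounded, $n/v_n\to\omega_0$, and $G$ is continuous and vanishes on $[0,\omega_0]$. By dominated convergence, the right side tends to $-\mu+\Delta_c^2W_1-4W_2$. ∎

### Proof of Proposition 3.5

Let $\gamma$ be a rope of length $L>2$ and diameter at most $\Delta\le\Delta_c$, translated so that $\gamma(0)=0$. Define the mean excess
$$\mathcal E(s)=\frac1L\int_0^{(L-s)_+}\big(|\gamma(t+s)-\gamma(t)|^2-4\big)\,dt.$$
On $[\pi,\infty)$, this function is nonnegative and $K$-Lipschitz.

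*The main inequality.* Take a smooth cutoff $\chi$ with values in $[0,1]$, supported in $(0,L)$, equal to $1$ on $[1,L-1]$, and with $|\chi'|,|\chi''|\le K$. Extend $u=\chi\gamma$ by zero to $\mathbb R$, and let $\nu(d\omega)=|\hat u(\omega)|^2\,d\omega/(2\pi L)$. By Plancherel's theorem,
$$\int\omega^2\,d\nu=\frac1L\int|u'|^2\ge1-\frac KL,\qquad\int\omega^4\,d\nu=\frac1L\int|u''|^2\le1+\frac KL,$$
and
$$\Psi(s):=\int2(1-\cos\omega s)\,d\nu=\frac1L\int_{\mathbb R}|u(t+s)-u(t)|^2\,dt.$$
For $s\ge0$, the last integrand equals $|\gamma(t+s)-\gamma(t)|^2\mathbf 1_{0\le t\le L-s}$ outside a set of measure at most $K(1+s)$, and both expressions are bounded by $K$. Hence
$$4+\mathcal E(s)-\frac{K(1+s)}L\le\Psi(s)\le\Delta^2+\frac{K(1+s)}L.$$
We use the upper bound at $s_j$ for odd $j$ and the lower bound for even $j$. Since $\sum w_j(1+s_j)<\infty$, Lemma 3.4 gives
$$0\le\int G\,d\nu\le-\mu+\Delta^2W_1-4W_2-\sum_{i\ge1}w_{2i}\mathcal E(s_{2i})+\frac KL.$$
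Substituting the identity for $\mu$,
$$(\Delta_c^2-\Delta^2)W_1+\sum_{i\ge1}w_{2i}\,\mathcal E(s_{2i})\le\frac KL.\tag{A.5}$$
Every term on the left is nonnegative, because $s_{2i}>\ell_0:=2\pi/\omega_0>\pi$. In particular, $L\le K/(\Delta_c-\Delta)$.

*The bound in terms of $D$.* Since $w_{2i}\ge ci^{-4}$, (A.5) gives $\mathcal E(s_{2i})\le Ki^4/L$. Also $|s_{2i}-i\ell_0|\le K/i$, so
$$\mathcal E(i\ell_0)\le K\Big(\frac{i^4}L+\frac1i\Big),\qquad i\ge1.$$
Let $J=2D+4$ and $M=\lceil K_1J^{1/4}\rceil$, and suppose that $L\ge K_2J^6$. Here $K_1$ and then $K_2$ are large absolute constants. In particular, $JM\ell_0\le L/2$.

Choose $t$ uniformly in $[0,L/2]$, and put $x_k=\gamma(t+kM\ell_0)$ for $1\le k\le J$. For $k\ne l$, the variable $e_{kl}=|x_k-x_l|^2-4$ is nonnegative and has mean at most $2\mathcal E(|k-l|M\ell_0)$. Thus, for each $k$,
$$\mathbb E\sum_{l\ne k}e_{kl}\le K\Big(\frac{J^5M^4}L+\frac{\log J}M\Big)\le1.$$
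So for some $t$, at least $J/2=D+2$ indices $k$ satisfy $\sum_{l\ne k}e_{kl}\le2$.

We finish with a standard rank argument for almost equilateral sets (compare [2]). The corresponding points are affinely dependent. Hence there is a nonzero vector $a$, supported on these indices, with $\sum a_k=0$ and $\sum a_kx_k=0$. Then
$$0=\sum_{k,l}a_ka_l|x_k-x_l|^2=-4|a|^2+\sum_{k\ne l}a_ka_le_{kl}\le-4|a|^2+\sum_ka_k^2\sum_{l\ne k}e_{kl}\le-2|a|^2,$$
a contradiction. Therefore $L\le KD^6$. ∎

### Proof of Proposition 3.6

We first construct the chain of subspaces. The final induction is the one familiar from the Lovász local lemma [10].

**Lemma A.1.** *Fix $k\ge1$ and $\theta\in(0,\pi/2)$. For large $D$ there are $k$-dimensional subspaces $E_1,\dots,E_{N+1}$ of $\mathbb R^D$, with $N=(\sin\theta)^{-D+o(D)}$, such that, writing $V_j=E_j+E_{j+1}$:*

*(a) $E_i\perp E_j$ whenever $1\le|i-j|\le2$;*

*(b) $|\langle x,y\rangle|\le\cos\theta$ for all unit vectors $x\in V_i$ and $y\in V_j$, whenever $|i-j|\ge2$.*

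*Proof.* Start with orthonormal vectors $z_{1-3k},\dots,z_0$. For $l\ge1$, choose $z_l$ uniformly among the unit vectors orthogonal to its $3k$ predecessors. Let $E_j$ be spanned by $z_{(j-1)k+1},\dots,z_{jk}$, and let $\mathcal F_j=\sigma(z_l:l\le jk)$. Property (a) holds by construction.

Put $a=D-3k-3$. A coordinate $Z$ of a uniform unit vector in $\mathbb R^{D-3k}$ has density proportional to $(1-z^2)^{a/2}$ on $[-1,1]$, with normalizing constant at most $\sqrt{D/(2\pi)}$. Hence $\mathbb E(1-Z^2)^{-a/2}\le\sqrt D$.

Let $x$ be an $\mathcal F_{j-1}$-measurable unit vector. Let $x_l$ be its component orthogonal to the first $l$ of the $2k$ orthonormal vectors that span $V_j$. If $z$ is the next of these vectors, then $|x_{l+1}|^2=|x_l|^2-\langle x_l,z\rangle^2$. Given the past, $|\langle x_l,z\rangle|$ is stochastically dominated by $|x_l||Z|$. Iterating gives $\mathbb E\big(|x_{2k}|^{-a}\mid\mathcal F_{j-1}\big)\le D^k$, so
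$$\mathbb P\big(\operatorname{dist}(x,V_j)\le u\mid\mathcal F_{j-1}\big)\le D^ku^a,\qquad u>0.$$

For $i\le j-2$, call $(i,j)$ *bad* if some unit vector of $V_i$ is at distance less than $\sin\theta$ from $V_j$. The space $V_i$ is $\mathcal F_{j-1}$-measurable, and its unit sphere has a $1/D$-net of at most $(3D)^{2k}$ points. Therefore
$$\mathbb P\big((i,j)\text{ is bad}\mid\mathcal F_{j-1}\big)\le p:=(3D)^{2k}D^k\Big(\sin\theta+\frac1D\Big)^a=(\sin\theta)^{D+o(D)}.$$

Set $N=\lfloor1/(4p)\rfloor$. Let $\Omega_j$ be the event that no pair $(i,l)$ with $l\le j$ is bad, and let $P_j=\mathbb P(\Omega_j)$. Then $P_1=P_2=1$. Since $\Omega_{j-1}\subset\Omega_{j-2}\in\mathcal F_{j-1}$, for $3\le j\le N$ we have
$$P_{j-1}-P_j\le Np\,P_{j-2}\le\tfrac14P_{j-2}.$$
By induction, $P_j\ge P_{j-1}/2$. Thus $P_N>0$, and (b) holds on $\Omega_N$. ∎

*Upper bound.* The open unit balls centred at $\gamma(0),\gamma(\pi),\gamma(2\pi),\dots$ are disjoint, and there are more than $L/\pi$ of them. Their union has diameter at most $\Delta+2$. The isodiametric inequality gives $L/\pi\le(1+\Delta/2)^D$.

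*Lower bound.* Fix $\Delta'\in(\Delta_c,\Delta)$, and define $R>0$ and $\theta\in(0,\pi/2)$ by
$$R^2=1+\frac{\Delta'^2}4,\qquad\cos\theta=\frac{\Delta'^2-4}{\Delta'^2+4},\qquad\text{so that}\quad\frac1{\sin\theta}=\frac{\Delta'}4+\frac1{\Delta'}.$$
Note that $2R^2(1-\cos\theta)=4$ and $2R^2(1+\cos\theta)=\Delta'^2$.

Let $n$ be large, depending only on $\Delta'$, and put $\lambda=R/R_n$. By Proposition 3.3(b), $\lambda$ has a limit greater than $1$ as $n\to\infty$. Apply Lemma A.1 with $k=2n$, and choose linear isometries $U_j:\mathbb R^{2n}\to E_j$. Fix a smooth function $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$. Define
$$\Gamma(t)=\lambda\sum_{j=1}^{N+1}\chi(t/n-j)\,U_j\gamma_n(t),\qquad n\le t\le(N+1)n.$$
On the block $[jn,(j+1)n]$, this curve lies in $V_j$. By Lemma A.1(a),
$$|\Gamma|=R,\qquad|\Gamma'|=\lambda\big(1+O(1/n)\big),\qquad|\Gamma''|\le\lambda\big(1+O(1/n)\big),$$
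with constants independent of $D$. The curvature is at most $|\Gamma''|/|\Gamma'|^2$. So for large $n$ there is $r=\lambda(1-O(1/n))\ge1$ such that the curvature is at most $1/r$ and $1\le|\Gamma'|\le\pi r/3$.

Let $g(s,t)=\langle\Gamma(s),\Gamma(t)\rangle/R^2$. We claim that
$$g(s,t)\ge-\cos\theta\ \text{ for all }s,t,\qquad g(s,t)\le\cos\theta\ \text{ if }|s-t|\ge3.\tag{A.6}$$
If $s$ and $t$ lie in blocks whose indices differ by at least $2$, this is Lemma A.1(b). Otherwise $|s-t|\le2n$ and the subspaces involved are mutually orthogonal, so
$$g(s,t)=\Big(1-\frac{\psi_n(s-t)}{2R_n^2}\Big)\sum_j\chi(s/n-j)\,\chi(t/n-j).$$
The sum lies in $[0,1]$. By Proposition 3.3(a), the first factor is at least $1-\Delta_c^2/(2R_n^2)$, and it is at most $1-2/R_n^2$ if $|s-t|\ge3$. These bounds tend to $-\rho_c$ and $\rho_c$ respectively, where
$$\rho_c=\frac{\Delta_c^2-4}{\Delta_c^2+4}<\cos\theta.$$
This proves (A.6) for large $n$.

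By (A.6), $\Gamma$ has diameter at most $\Delta'$, and $|\Gamma(s)-\Gamma(t)|\ge2$ when $|s-t|\ge3$. When $|s-t|<3$, the arc between the two points has length $\ell\le\pi r$. If $\ell\ge\pi$, then (2.3) again gives $|\Gamma(s)-\Gamma(t)|\ge2$.

Parametrized by arc length, $\Gamma$ is therefore a smooth rope of diameter less than $\Delta$. Its length is at least $N=(\Delta'/4+1/\Delta')^{D-o(D)}$. Let $D\to\infty$ and then $\Delta'\uparrow\Delta$. ∎

### Proof of Theorem 2.3

Part (ii) follows from Propositions 3.2 and 3.6. The upper bound in (i) follows from Propositions 3.2 and 3.5.

For the lower bound in (i), take $n=\lfloor c'\min\{D,\delta^{-1/4}\}\rfloor$, where $c'>0$ is a small absolute constant. If $n$ is below the range of Proposition 3.3, the bound follows from $\beta\ge0$ by increasing $K$. Otherwise $2n\le D$ and $cn^{-4}>\delta$, with $c$ as in that proposition. Then $\gamma_n|_{[0,2n]}$ is a smooth rope in $\mathbb R^D$ of diameter less than $\Delta$, and Proposition 3.2 gives $\beta\ge\log(n/4)$. ∎
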